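# The Exact Cost of Depth for Distributed Estimation in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian mean in a tree network of height $K$ and degree $N$. The $n$ leaves make observations, and every node sends one of $D$ symbols to its predecessor, without feedback or collaboration. We determine how the least mean square error $R$, over all rules at all nodes, grows with the height. For every fixed alphabet, including one-bit links, we show that $nR=(\eta_D+o(1))^{-K}$ up to constant factors as $N\to\infty$. Here $\eta_D$ is the largest Fisher information that a single $D$-ary quantizer can retain on average over all locations. When the alphabet and the height also grow, we show that
$$\ln(nR)=\Big(\tfrac43+o(1)\Big)\frac{K\ln D}{D^2}+o(1).$$
For trees of any fixed degree, the same law holds up to an absolute constant in the exponent. The converses place no restriction on the rules. The matching schemes use nested periodic quantizers and need a fusion center whose degree is at least of order $\ln^2 n$.

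## I. Introduction

In a sensor network, nodes compress their data before a fusion center (FC) uses it to estimate a parameter. The cost of this compression is well studied for the parallel topology. Cai and Wei [2] found the minimax rates for a Gaussian mean by separating localization from refinement. Kipnis and Duchi [3] studied the efficiency of one-bit measurements, which is $2/\pi$ for Gaussian data when the quantizers can adapt. Barnes, Han and Özgür [4] derived converses from the Fisher information of quantized samples. Order-optimal one-bit estimation without interaction is now known under moment assumptions alone [5], [6].

In a tree, the data are compressed again at every level, and much less is known. Detection has been studied for bounded height [7] and for bounded degree [8]. For estimation, there are multi-hop schemes with optimized bit allocations [9]. Davies et al. [10] use modulo-lattice quantization on a binary tree to reach error $O(1/n)$ with $O(\log n)$ bits per node. Jayaram and Woodruff [11] aggregate sketches to fixed accuracy by randomized rounding, with $O(\log K+\log\log n)$ bits per link. Yang, Grover and Kar [12] quantify how distortion accumulates when linear functions are computed with long block codes. These works do not identify the statistical loss caused by each level.

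The closest converse is due to Jain, Koehler, Liu and Mossel [13], for the different problem of reconstruction in a broadcast process. For rules that are identical within each level, they show that $D$-ary messages miss the Kesten–Stigum threshold by an amount between $D^{-C}$ and $D^{-c}$. We borrow their idea that an algorithm which loses little must have nearly Gaussian scores, which a finite alphabet cannot represent. We also borrow their use of fourth moments across several levels.

Our starting point is the work of Kailkhura, Vempaty and Varshney [1], who posed the estimation problem for perfect trees with one-bit links. Their scheme narrows the parameter range level by level, and all nodes of a level must share their received data without compression. They bound the probability of selecting a wrong cell, and they evaluate the mean square error (MSE) by simulation. This leaves open what MSE the tree itself can attain, with no side links.

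In this paper, we answer that question for the Gaussian model. Let $R$ be the least MSE. For each fixed $D$ and large $N$, we prove that
$$C^{-1}(\eta_D+\varepsilon)^{-K}\le nR\le C(\eta_D-\varepsilon)^{-K}, \tag{1}$$
where $\eta_D$ is defined by a single quantizer and $C$ does not depend on $K$. When $N,D,K\to\infty$, we prove that
$$\ln(nR)=\Big(\frac43+o(1)\Big)\frac{K\ln D}{D^2}+o(1). \tag{2}$$
Both results hold for perfect trees with $N\gg\ln^2n$. Up to a constant in place of $4/3$, (2) also holds when all nodes other than the FC have a fixed degree.

A quantizer centered at a known mean loses a fraction of order $D^{-2}$ of the information [14]. The extra logarithm in (2) arises because a node does not know where the parameter lies at the resolution of its own data. It must therefore reuse its symbols along the parameter range. The main step of our converse shows that the reuse distance of a typical symbol is at least about $4\sqrt{\ln D}$ standard deviations.

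Section II gives the model and the tools shared by both results. Section III treats fixed alphabets and Section IV treats large alphabets. Each of them presents a scheme and then proves its optimality. Section V lists what remains open.

## II. Preliminaries

### A. Network Architecture

The FC has $m$ successors. Each is the root of a perfect $N$-ary tree of height $K-1$, called a *branch*, where $N,K\ge2$. The case $m=N$ is the perfect tree $T(K,N)$ of [1]. There are $n=mN^{K-1}$ leaves, and the *height* of a node is its distance from the leaves.

The parameter $\theta$ is uniform on $[0,1]$. Each leaf observes $\theta$ plus independent standard Gaussian noise. As in the classification model of [1], only the leaves sense. Every node $v$ other than the FC sends a message $U_v\in\{1,\dots,D\}$ over an error-free link. This message is an arbitrary measurable function of the node's observation or incoming messages, and different nodes may use different functions.

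Let $R$ be the infimum of $\mathbb E(\hat\theta-\theta)^2$ over all such rules and all estimators at the FC. Common randomness does not change $R$, since it can be fixed at a value that is no worse than average. We therefore use it in our schemes and assume deterministic rules in our converses. A deterministic estimate takes at most $D^m$ values, so $R\ge D^{-2m}/12$. Some growth of $m$ is thus necessary for consistency.

We write $Z$ for a standard Gaussian variable, $\varphi$ for its density, and $\|\cdot\|_p$ for the norm of $L^p[0,1]$.

### B. Fisher Information in a Tree

Fix deterministic rules and let $f_{w,u}(\theta)=\Pr_\theta(U_w=u)$. After deleting symbols that never occur, these functions are smooth and positive. Define
$$S_w=\frac{f'_{w,U_w}}{f_{w,U_w}},\qquad Q_w=\frac{f''_{w,U_w}}{f_{w,U_w}},\qquad I_w=\mathbb E_\theta S_w^2,\qquad \mu_w=\mathbb E_\theta S_w^4+\mathbb E_\theta Q_w^2 .$$
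Both $S_w$ and $Q_w$ have mean zero. For a set $W$ of nodes with disjoint subtrees, the messages are independent given $\theta$. Put
$$S_W=\sum_{w\in W}S_w,\qquad A_W=\sum_{w\in W}I_w,\qquad b_W=\Big(\sum_{w\in W}\mu_w\Big)^{1/2}.$$

A *cut* of $v$ is a set $W$ of proper descendants that meets each path from $v$ to a leaf exactly once. Then $U_v$ is a function of the messages of $W$, and differentiation gives
$$S_v=\mathbb E_\theta[S_W\mid U_v],\qquad Q_v=\mathbb E_\theta\Big[\sum_{w}Q_w+\sum_{w\ne w'}S_wS_{w'}\,\Big|\,U_v\Big]. \tag{3}$$
By independence and Jensen's inequality,
$$\mathbb E_\theta(S_W-S_v)^2=A_W-I_v,\qquad \mu_v\le b_W^2+5A_W^2. \tag{4}$$
At a leaf, $S$ and $Q$ are conditional expectations of $Z$ and $Z^2-1$, so $I\le1$ and $\mu\le5$. Hence $I_v\le N^k$ at height $k$.

Let $h(\theta)$ be the Euclidean vector $(\sqrt{f_{w,u}(\theta)})_{w\in W,u}$. Since $(\sqrt f)''=\sqrt f\,(Q/2-S^2/4)$, we have
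$$A_W=4|h'|^2,\qquad |h''|\le b_W,\qquad |(\sqrt{A_W})'|\le 2b_W\ \text{ a.e.} \tag{5}$$
The Berry–Esseen theorem [15], followed by the Cauchy–Schwarz inequality, gives
$$\sup_t\Big|\Pr\nolimits_\theta\big(S_W\le t\sqrt{A_W}\big)-\Pr(Z\le t)\Big|\le \frac{C\sum_w\mathbb E_\theta|S_w|^3}{A_W^{3/2}}\le \frac{C\,b_W}{A_W}. \tag{6}$$

Both converses examine a lowest node that carries too much information. Fix $p\in(1,2]$, an integer $j\ge1$, and $0<\rho\le N$ with $\rho^p\ge3N/2$. Put $a_k=N^j\rho^{k-j}$. A node $v$ of height $k$ is *critical* if $\|I_v\|_p>a_k$, while $\|I_w\|_p\le a_i$ for each proper descendant $w$, where $i$ is the height of $w$.

**Proposition 2.1.** (a) Let $v$ be critical of height $k$, and put $a=a_k$. Then $k>j$, and the cut $W$ of descendants at distance $j$ satisfies
$$N^j\le a<\|I_v\|_p\le\|A_W\|_p\le\Big(\frac N\rho\Big)^ja,\qquad \|b_W\|_p\le20\,\frac N\rho\Big(\frac{N^{1/p}}\rho\Big)^ja. \tag{7}$$

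(b) If no choice of rules has a critical node, then
$$nR\ge c_K\,(N/\rho)^{K-1-j}, \tag{8}$$
where $c_K>0$ depends only on $K$, and $c_K\to1$ as $K\to\infty$.

*Proof.* (a) For $k\le j$ we have $I_v\le N^k\le a_k$, so a critical node has $k>j$. The first chain in (7) follows from (4) and the triangle inequality.

Let $w\in W$, and let $i=k-j$ be its height. Iterate the second part of (4) down to the leaves and use the subadditivity of $x^{p/2}$. This gives
$$\int_0^1\mu_w^{p/2}\le5N^i+5\sum_{l=0}^{i-1}N^l(Na_{i-l-1})^p\le20\,(Na_i/\rho)^p,$$
because $N/\rho^p\le2/3$ and $N^i\le a_i^p$. Summing over the $N^j$ nodes of $W$ proves the bound on $b_W$.

(b) If no node is critical, every node obeys its bound. The Fisher information $I$ at the FC then satisfies
$$\int_0^1 I\le ma_{K-1}=n(\rho/N)^{K-1-j}.$$
Let $g$ be a smooth density on $[0,1]$ that vanishes at the endpoints and has $\int g'^2/g<\infty$. The van Trees inequality [16] states that the MSE under the prior $g$ is at least $(\int gI+\int g'^2/g)^{-1}$. Therefore
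$$R\ge\frac1{\max g}\cdot\frac1{ma_{K-1}\max g+\int g'^2/g}.$$
We have $ma_{K-1}\ge\rho^{K-1}\ge3^{(K-1)/2}$, and $\max g$ can be taken arbitrarily close to one. This proves (8). ∎

The information $A_W(\theta)$ may vary greatly over $[0,1]$. The next result finds intervals on which it is almost constant. Note that a linear change of parameter multiplies $I_v$, $A_W$ and $b_W$ by the same factor.

**Proposition 2.2.** Write $A=A_W$ and $b=b_W$. Suppose that $\Lambda\ge1$, $0<\delta\le1/(100\Lambda)$, $\|A\|_p\ge4\Lambda^2$ and $\|b\|_p\le\delta^2\|A\|_p$. Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $A^p$.

Then there are non-overlapping intervals $J$, called *windows*, of total $\nu$-measure at least $1-\delta$, with the following property. After the linear change of parameter that makes $\max_JA=1$,
$$1-24\delta\Lambda\le A\le1\text{ on }J,\qquad \Lambda\le|J|\le3\Lambda,\qquad \int_Jb\le4\delta\Lambda. \tag{9}$$

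*Proof.* Call $J$ regular if $\int_JbA^{p-1}\le\delta\int_JA^p$. Suppose that $J$ is regular and $\int_J\sqrt A\le2\Lambda$. By (5), the oscillation of $A^{p-1/2}$ on $J$ is at most
$$6\int_JbA^{p-1}\le12\delta\Lambda\max_JA^{p-1/2}.$$
Hence $\min_JA\ge(1-24\delta\Lambda)\max_JA\ge\frac34\max_JA$.

Hölder's inequality gives $\int_0^1bA^{p-1}\le\delta^2\int_0^1A^p$, so $[0,1]$ is regular. If $\int_0^1\sqrt A<\Lambda$, the last paragraph would give $\max A\le\frac43\Lambda^2$, contrary to assumption. We can therefore partition $[0,1]$ into intervals with $\Lambda\le\int_J\sqrt A\le2\Lambda$. The irregular ones have total $\nu$-measure at most $\delta^2/\delta=\delta$. The regular ones satisfy (9), since regularity and $\int_J\sqrt A$ are unchanged by rescaling. ∎

### C. Phase Schemes

In our schemes, a node estimates $\theta$ only modulo a period that shrinks with its height. Let $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, let $|x|$ be the distance to zero.

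A *phase scheme* has periods $P_0\ge1000$ and $P_k=P_{k-1}/r_k$, with integers $2\le r_k\le N$. The *phase* of a leaf is its observation divided by $P_0$, modulo one. A node of height $k\ge1$ computes $X=\theta/P_{k-1}+\hat E_k\in\mathbb T$. We require that the law of $\hat E_k$ depend only on $k$, and that
$$\Pr(r_k|\hat E_k|>1/200)\le1/50. \tag{10}$$
The phase of this node is $r_kX$, which estimates $\theta/P_k$ modulo one.

Only the FC resolves the ambiguity. It does so by localization followed by refinement, as in [2].

**Proposition 2.3.** There is an absolute constant $C$ for which the following holds. Consider a phase scheme with last period $P=P_{K-1}$.

(a) Using at most $C\ln^2n$ branches, the FC can find $\tilde\theta$ such that $|\tilde\theta-\theta|\le P/30$ with probability at least $1-n^{-2}$, for every $\theta$.

(b) If $m\ge2C\ln^2n$, then $R\le CP^2/m+n^{-2}$.

*Proof.* (a) Let $1\le l\le r_k$ be an integer and put $\Pi=P_{k-1}/l$. By (10), a node of height $k$ has
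$$\mathbb E_\theta\, e^{2\pi\mathrm i\,lX}=\kappa\, e^{2\pi\mathrm i\theta/\Pi},$$
where $\kappa$ is known and $|\kappa-1|\le1/10$. The node can send a random sign with conditional mean $\cos2\pi lX$ or $\sin2\pi lX$, and its ancestors can relay this sign. A pair of branches thus gives a bounded unbiased estimate of $\kappa e^{2\pi\mathrm i\theta/\Pi}$. By Hoeffding's inequality, $O(\ln n)$ pairs determine $\theta/\Pi$ modulo one to within $\arcsin(1/5)/(2\pi)<1/30$, except with probability $n^{-4}$.

For each $k$, do this for $l=r_k$ and for all powers of two below $r_k$. We obtain at most $3\log_2n$ periods, running from $P_0$ to $P$ with consecutive ratios at most two. Start with $\tilde\theta=0$. At each period, replace $\tilde\theta$ by the nearest real number that has the estimated phase. If all the phase estimates are accurate, induction gives $|\tilde\theta-\theta|\le\Pi/30$ at every step.

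(b) Suppose that (a) succeeds and that the FC also estimates $\theta/P$ modulo one with error $E$. It outputs the real number with this phase nearest to $\tilde\theta$, clipped to $[0,1]$. The resulting error is at most $P|E|$ if $|E|\le1/4$, and at most $4P|E|$ in every case.

Use the remaining branches as in (a) with $\Pi=P$. Average their estimates, divide by $\kappa$, and take the argument. Since $|\arg z|\le\pi|z-1|$, this gives $\mathbb E|E|^2=O(1/m)$. A failure of (a) contributes at most $n^{-2}$ to the MSE. ∎

## III. Distributed Estimation with a Fixed Alphabet

A *quantizer* $q$ is a measurable map from $\mathbb R$ to probability vectors on $D$ symbols. When it is applied to $t+Z$, its output has Fisher information
$$I_q(t)=\sum_u\frac{(\mathbb E[Zq_u(t+Z)])^2}{\mathbb E\,q_u(t+Z)}\le1,$$
with $0/0=0$. Define
$$\eta_D=\lim_{\Lambda\to\infty}\frac1\Lambda\sup_q\int_0^\Lambda I_q(t)\,dt. \tag{11}$$
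The limit exists because the supremum is subadditive in $\Lambda$. Clearly $\eta_D$ is nondecreasing in $D$. For one-bit links,
$$0.29<\frac8{\pi^2e}\le\eta_2\le\frac2\pi .$$
The upper bound is the fraction of Gaussian variance retained by the best two-level quantizer [17]. For the lower bound, take $q_1(x)=\mathbf 1\{\sin x>0\}$ and $f(t)=\mathbb Eq_1(t+Z)$. Then $I_q\ge4f'^2$, and the first harmonic of $f$ is $\frac2\pi e^{-1/2}\sin t$.

In this section $D$ is fixed, $\eta=\eta_D$, and $0<\varepsilon<\eta/4$.

### A. Proposed Scheme

Let $q$ be a smooth quantizer on $\mathbb T$ with positive entries. For a probability law $\gamma$ on $\mathbb T$, put
$$f^\gamma_u(t)=\int q_u(t+x)\,\gamma(dx),\qquad F(\gamma)=\int_{\mathbb T}\sum_u\frac{((f_u^\gamma)')^2}{f_u^\gamma}.$$
Let $\gamma_P$ be the law of $Z/P$ modulo one.

**Proposition 3.1.** There are $P_0\ge1000$ and such a quantizer $q$ for which $F(\gamma_{P_0})>(\eta-\varepsilon)P_0^2$ and the first Fourier coefficient of $q_1$ is nonzero.

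*Proof.* The ratio $F(\gamma_P)/P^2$ is the average information, over one period, of the quantizer $x\mapsto q(x/P)$ on $\mathbb R$.

Each term of $I_q(t)$ has the form $y^2/x$, with $0\le x\le1$ and $y^2\le\sqrt3\,x^{3/2}$ by the Cauchy–Schwarz inequality. This function is uniformly continuous on that compact region. Hence $|I_q(t)-I_{\tilde q}(t)|$ is uniformly small whenever $\mathbb E|q-\tilde q|(t+Z)$ is small.

For large $P$, choose a quantizer with $\int_0^PI_q\ge(\eta-\varepsilon/2)P$, and repeat its restriction to $[0,P)$ periodically. By the continuity just proved, the average changes by $o(1)$ as $P\to\infty$. Fix a large $P=P_0$ and mollify. Then mix in a small multiple of a smooth positive quantizer whose first entry has a nonzero first Fourier coefficient. These steps change the average arbitrarily little, and at most one mixing weight makes that coefficient vanish. ∎

The scheme is as follows. Suppose that the phases at height $k$ equal $t=\theta/P_k$ plus errors with a known law $\gamma$. A node with phase $Y$ sends a symbol $U$ drawn from $q(Y+z)$, where $z$ is uniform on $\mathbb T$ and shared with its predecessor.

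The predecessor has $N$ independent pairs $(z_i,U_i)$ with density $f^\gamma_u(t+z)$. It computes the maximum likelihood estimate $X$ of $t$, breaking ties by the least value of $X+z_1$ in $[0,1)$. Its multiplier is
$$r_{k+1}=\big\lfloor\sqrt{NF(\gamma)}/P_0\big\rfloor .$$
The law of $(t+z_i,U_i)$ does not depend on $t$, so neither does the law of $X-t$. The construction can therefore be repeated at the next level.

**Proposition 3.2.** There is $C=C(D,\varepsilon)$ such that $nR\le C(\eta-2\varepsilon)^{-K}$ whenever $N\ge C$ and $m\ge C\ln^2n$.

*Proof.* Choose a closed weak neighborhood $\Gamma$ of $\gamma_{P_0}$ on which $\eta-\varepsilon\le F(\gamma)/P_0^2\le2$ and the first Fourier coefficient of $\gamma$ is nonzero. The set $\Gamma$ is compact.

The functions $f_u^\gamma$ are bounded away from zero. They and their derivatives are uniformly bounded and continuous in $\gamma$. Since $f_1^\gamma$ has a nonzero first Fourier coefficient, $t$ is identifiable. By compactness, the divergence between two parameters separated by at least a given distance is bounded below on $\Gamma$. The uniform law of large numbers then shows that $X$ is consistent, uniformly on $\Gamma$.

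A Taylor expansion of the likelihood equation writes $\sqrt{NF(\gamma)}(X-t)$ as a standardized sum of bounded independent scores, plus a term that tends to zero in probability uniformly on $\Gamma$. Thus $r_{k+1}(X-t)$ converges in law to $Z/P_0$ as $N\to\infty$, uniformly on $\Gamma$.

For large $N$, an input law in $\Gamma$ therefore yields an output law in $\Gamma$. It also yields (10) and $(\eta-2\varepsilon)N\le r_{k+1}^2\le2N$. The leaves have error law $\gamma_{P_0}$, so these conclusions hold at every height, with a threshold for $N$ that does not depend on $K$. Proposition 2.3(b) now gives
$$nR\le C N^{K-1}P_0^2\prod_k r_k^{-2}+1/n,$$
which proves the claim. ∎

### B. Asymptotic Optimality

We first show that, on a window, no node can do much better than a quantizer of a Gaussian variable.

**Proposition 3.3.** There are $\Lambda\ge1$ and $0<\delta\le\min\{\varepsilon,1/(100\Lambda)\}$, depending only on $D$ and $\varepsilon$, with the following property. For every node $v$, cut $W$ of $v$, and interval $J$ satisfying (9),
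$$\int_JI_v\le(\eta+\varepsilon)\int_JA_W^2 .$$

*Proof.* Choose $\Lambda$ so that $\int_JI_q\le(\eta+\varepsilon/2)|J|$ for every $q$ and every interval of length at least $\Lambda$. Suppose that the claim fails along a sequence with $\delta\to0$. Translate the parameter so that $b=b_W$ attains its minimum over $J$ at $0$. Then $b(0)\to0$. After passing to a subsequence, $J$ converges to an interval $J_\infty$. Fix $\tau$ in its interior.

We follow the usual proof of local asymptotic normality [18, Ch. 7]. By (5) and (9),
$$|h(\tau)-h(0)-\tau h'(0)|\le|\tau|\int_Jb\to0 .$$
Let $\xi_w=2\big(\sqrt{f_{w,U_w}(\tau)/f_{w,U_w}(0)}-1\big)$. With scores and expectations taken at parameter $0$, it follows that
$$\sum_w\mathbb E(\xi_w-\tau S_w)^2\to0,\qquad \sum_w\mathbb E\xi_w=-|h(\tau)-h(0)|^2\to-\tau^2/4 .$$
Since $b(0)\to0$, we also have $\sum S_w^2\to1$ and $\max|S_w|\to0$ in probability. Hence the log-likelihood ratio of the messages of $W$ is
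$$2\sum_w\ln(1+\xi_w/2)=\tau S_W-\tau^2/2+o_P(1).$$

By (6), along a further subsequence $(S_W,U_v)$ converges in law to a pair $(Z,U)$. This subsequence does not depend on $\tau$. Put $q_u(z)=\Pr(U=u\mid Z=z)$. The likelihood ratios and their limit all have mean one, so the ratios are uniformly integrable. Therefore
$$f_{v,u}(\tau)\to\mathbb E\big[q_u(Z)e^{\tau Z-\tau^2/2}\big]=\mathbb E\,q_u(\tau+Z).$$

By (4), $|f''_{v,u}|\le\sqrt{\mu_v}\le b+3$. Since $\int_Jb\to0$, the first derivatives are asymptotically equicontinuous, and so they converge pointwise too. If the limit for a symbol $u$ is positive, its term $(f'_{v,u})^2/f_{v,u}$ converges boundedly to the corresponding term of $I_q$. Otherwise the limit vanishes identically. The term is then at most $\sqrt{f_{v,u}\mu_v}\le b+3\sqrt{f_{v,u}}$, whose integral tends to zero.

Thus $\int_JI_v\to\int_{J_\infty}I_q\le(\eta+\varepsilon/2)|J_\infty|$, while $\int_JA_W^2\to|J_\infty|$. This is a contradiction. ∎

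Successors could avoid this loss by being informative on disjoint parts of the parameter range. An exponent $p>1$ charges them for doing so. Letting $p$ approach one then recovers the exact constant.

**Proposition 3.4.** Fix $p\in(1,2]$. Put $j=1$ and $\rho=N\min\{1,(\eta+2\varepsilon)^{1/p}\}$. For all sufficiently large $N$, there is no critical node at any height.

*Proof.* The case $\rho=N$ follows from $I_v\le N^k$. Otherwise, let $v$ be critical and let $W$ be its set of successors. For large $N$ we have $\rho^p\ge3N/2$. By (7),
$$\|A_W\|_p\ge N,\qquad \|b_W\|_p/\|A_W\|_p=O(N^{1/p-1}).$$
So Proposition 2.2 applies with the $\Lambda$ and $\delta$ of Proposition 3.3.

On a rescaled window, $I_v^p\le I_v$ and $A_W^2\le A_W^p$. Hence $\int_JI_v^p\le(\eta+\varepsilon)\int_JA_W^p$, and this inequality is invariant under rescaling. Outside the windows we use $I_v\le A_W$. Then (7) gives
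$$\|I_v\|_p^p\le(\eta+2\varepsilon)\|A_W\|_p^p\le(\eta+2\varepsilon)(N/\rho)^pa^p=a^p,$$
which contradicts criticality. ∎

Combining Propositions 2.1(b), 3.2 and 3.4, with $p$ close to one and $\varepsilon$ renamed, gives our first main result.

**Theorem 3.5.** *For every $D\ge2$ and $0<\varepsilon<\eta_D$, there is a constant $C$ such that, for all $N\ge C$, $K\ge2$ and $m\ge C\ln^2n$,*
$$C^{-1}(\eta_D+\varepsilon)^{-K}\le nR\le C(\eta_D-\varepsilon)^{-K}.$$
*The lower bound holds for every $m$.*

*Remark:* For the perfect tree $T(K,N)$, the theorem covers all heights up to order $\sqrt N/\ln N$. With one-bit links, each level multiplies the optimal MSE by $1/\eta_2+o(1)$ relative to centralized estimation. The number $1/\eta_2$ lies between $1.57$ and $3.36$.

## IV. Distributed Estimation with Large Alphabets

We now let $D$ grow and allow every degree $N\ge2$. The limit arguments of Section III no longer suffice, because the loss per level can be far smaller than the error in the central limit theorem for $N$ summands.

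### A. Proposed Scheme

Call an error $E\in\mathbb T$ *$s$-subgaussian* if its law is symmetric and $\mathbb E\cosh(\lambda|E|)\le e^{\lambda^2s^2/2}$ for all $\lambda$.

Nodes quantize with subtractive dither [19]. A node adds a shared uniform variable to its phase and sends the nearest multiple of $1/D$ in $\mathbb T$. The predecessor subtracts the shared variable. The effect is to add an independent error that is uniform on $[-\frac1{2D},\frac1{2D}]$, which increases $s^2$ by at most $1/(12D^2)$.

Fix $0<\alpha\le1/200$. Let $\chi$ be the continuous odd function of period one that equals $x$ on $[0,\frac12-\alpha]$ and falls linearly to zero at $\frac12$. Its Lipschitz constant is at most $1/(2\alpha)$. From received phases $Y_1,\dots,Y_N$, a node computes
$$\tilde X=\frac1{2\pi}\arg\sum_ie^{2\pi\mathrm iY_i},\qquad X=\tilde X+\frac1N\sum_i\chi(Y_i-\tilde X). \tag{12}$$
Ties here and below are broken uniformly at random. The next result shows that wrap-around errors do not build up from level to level.

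**Proposition 4.1.** Let $N\ge1000/\alpha^2$, and let $s$ be sufficiently small in terms of $\alpha$. Suppose that $Y_i=t+E_i$, with i.i.d. $s$-subgaussian errors. Then the law of $\hat E=X-t$ does not depend on $t$, and
$$\Pr(|\hat E|>10s/\sqrt N)\le1/50.$$
For every integer $r\ge\sqrt N/2$, the error $r\hat E$ is $s'$-subgaussian, where
$$s'^2=\frac{r^2s^2}N(1+\beta),\qquad \beta=\exp\Big(-\frac{1/8-20\alpha}{s^2}\Big).$$

*Proof.* The rule commutes with translations and reflections. So the law of $\hat E$ is symmetric and does not depend on $t$. Put $L=1/s$ and $\xi=LN^{-1/2}\sum_i\chi(E_i)$. Since $\chi$ is odd and $|\chi(x)|\le|x|$, we have $\mathbb E\cosh\lambda\xi\le e^{\lambda^2/2}$.

Let $B$ be the union of three events:

- $|\xi|>3L$;
- $|\sum_i\sin2\pi E_i|>6\pi\sqrt N$;
- more than $\alpha^2N$ of the errors satisfy $|E_i|>1/8$.

The first two each have probability at most $2e^{-9L^2/2}$. The third has probability at most $2^N(2e^{-L^2/128})^{\alpha^2N}$. Hence $\Pr(B)\le5e^{-3L^2}$ for large $L$.

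Outside $B$, we have $\sum_i\cos2\pi E_i\ge0.7N$. So $\tilde E=\tilde X-t$ satisfies $|\tilde E|\le6/\sqrt N\le\alpha$. Let $M$ count the indices with $|E_i|>\frac12-2\alpha$. Outside $B$, we have $M\le\alpha^2N$. The quantity $\chi(E_i-\tilde E)-\chi(E_i)+\tilde E$ has modulus at most $|\tilde E|/\alpha$ at these indices and vanishes at all others.

Thus, outside $B$, a real representative of $\hat E$ satisfies $L\sqrt N\hat E=\xi+\zeta$ with $|\zeta|\le6LM/(\alpha N)$. We use only the weaker bound
$$|\zeta|\le\min\{7\alpha L,\ C_1LM/N\}, \tag{13}$$
where $C_1$ does not depend on $L$. The tail claim follows from Markov's inequality, since $\mathbb E\xi^2\le1$ and $\mathbb E[M/N]\le2e^{-(1/8-\alpha)L^2}$.

Let $\Xi=L\sqrt N\,|r\hat E|/r$. It remains to show that $\mathbb E\cosh\lambda\Xi\le e^{(1+\beta)\lambda^2/2}$. Since $\Xi\le L$, this holds for $\lambda\ge2L$. Let $0\le\lambda\le2L$. On $B$,
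$$\cosh\lambda\Xi-\cosh\lambda\xi\le\lambda^2L^2e^{2L^2}.$$
Outside $B$, we have $\Xi\le|\xi|+|\zeta|\le4L$. Using $\sinh x\le x\cosh x$ and (13),
$$\cosh\lambda\Xi-\cosh\lambda\xi\le4L\lambda^2|\zeta|e^{\lambda|\zeta|}\cosh\lambda\xi\le4C_1\lambda^2L^2e^{14\alpha L^2}\,\frac MN\cosh\lambda\xi .$$
A single error contributes at most $L^2/\sqrt N\le\alpha L^2$ to $|\lambda\xi|$. By independence,
$$\mathbb E\Big[\frac MN\cosh\lambda\xi\Big]\le2e^{-(1/8-2\alpha)L^2}e^{\lambda^2/2}.$$
Altogether,
$$\mathbb E\cosh\lambda\Xi\le e^{\lambda^2/2}\Big(1+\lambda^2L^2\big(8C_1e^{-(1/8-16\alpha)L^2}+5e^{-L^2}\big)\Big).$$
For large $L$, the last factor is at most $1+\lambda^2\beta/2\le e^{\lambda^2\beta/2}$. ∎

**Proposition 4.2.** There is an absolute constant $C_0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that
$$\ln(nR)\le c\,\frac{K\ln D}{D^2}+\varepsilon$$
whenever $D,K\ge C_\varepsilon$ and $m\ge C_\varepsilon\ln^2n$. One can take $c=C_0$ for every $N\ge2$, and $c=\frac43+\varepsilon$ for $N\ge C_\varepsilon$.

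*Proof.* We may assume that $\varepsilon$ is small.

*Large degree.* Suppose that $N\ge1000/\alpha^2$. Put $s_*^2=(\frac18-20\alpha)/(2\ln D)$, so that $\beta\le D^{-2}$ whenever $s\le s_*$. Define $P_0$ by $P_0^{-2}+1/(12D^2)=s_*^2$. Put $s_0=s_*$ and
$$s_k^2=\frac{r_k^2s_{k-1}^2}N(1+D^{-2})+\frac1{12D^2}, \tag{14}$$
where $r_k$ is the largest integer for which $s_k\le s_*$.

For large $D$, induction gives $\sqrt N/2\le r_k\le2\sqrt N$ and $s_k\ge s_*r_k/(r_k+1)\ge(1-\alpha)s_*$. By Proposition 4.1, the phases received from height $k$ have $s_k$-subgaussian errors. Since $s_*\to0$ as $D\to\infty$, we also get (10) and $P_0\ge1000$. Thus we have a phase scheme.

Let $\sigma_k=P_ks_k$. Then $\sigma_0^2=(1-1/(12D^2s_*^2))^{-1}$, and (14) reads
$$\sigma_k^2\Big(1-\frac1{12D^2s_k^2}\Big)=\frac{\sigma_{k-1}^2}N(1+D^{-2}).$$
Consequently, as $D\to\infty$,
$$\ln\big(N^{K-1}\sigma_{K-1}^2\big)\le\frac{4/3+o(1)}{(1-\alpha)^2(1-160\alpha)}\cdot\frac{K\ln D}{D^2}. \tag{15}$$

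*The FC.* The FC applies Proposition 2.3(a). It then takes the circular mean, as in the first part of (12), of the phases received from the remaining $m'\ge(1-\varepsilon)m$ branches. For large $D$, their errors satisfy $\mathbb E\cos2\pi E_i\ge1-2\pi^2s_*^2\ge1-\varepsilon$. By Hoeffding's inequality, $\sum_i\cos2\pi E_i\ge(1-2\varepsilon)m'$ except with probability $n^{-2}$.

On that event, the error of the circular mean is at most $1/4$. It is also at most $|\sum_i\sin2\pi E_i|/(2\pi(1-2\varepsilon)m')$. Converting the phase to a real estimate as in Proposition 2.3(b) gives
$$R\le\frac{\sigma_{K-1}^2}{(1-2\varepsilon)^2m'}+\frac2{n^2}.$$
Together with (15), this proves the claim for $c=\frac43+\varepsilon$, after choosing $\alpha$ small and renaming $\varepsilon$. With $\alpha=1/200$, it gives an absolute constant $c$ for all $N\ge N_0:=1000\cdot200^2$.

*Small degree.* Let $N<N_0$, $\alpha=1/200$ and $g=\lceil\log_2N_0\rceil$. Group the levels of each branch into blocks of between $g$ and $2g$ levels. Each block will imitate one node of degree $N'\in[N_0,N_1]$, where $N_1=N_0^{2g}$. Put $D_2=1000N_1$ and $D_1=\lfloor D/D_2^{N_1}\rfloor$.

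Each input node of a block quantizes its phase twice, with independent dithers. It produces a fine value $Y_i$ with $D_1$ symbols and a coarse value $Y_i'$ with $D_2$ symbols. For large $D$, we have $|Y_i-Y_i'|\le1/D_2$. Nodes inside the block forward all the coarse indices and the sum of the fine indices modulo $D_1$. This needs at most $D$ symbols.

The top node applies (12) to the coarse values and obtains $X'$. It outputs the solution $X\in\mathbb T$ of $N'X=\sum_iY_i$ that is nearest to $X'$. This rule still commutes with translations and reflections.

We check (13), with $B$ and $M$ defined from the fine errors. Using the coarse values changes the sums of sines and cosines by at most one. So $|\tilde E|\le6/\sqrt{N'}$ still holds outside $B$. Let $X''$ be the second expression in (12), computed with the same $\tilde X$ and the fine values. Then
$$|X'-X''|\le\frac1{2\alpha D_2}<\frac1{2N'}.$$
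Outside $B$, if $M=0$ then $N'X''=\sum_iY_i$, and so $X=X''$. If $M\ge1$, then $|X-X''|\le1/N'$, which adds at most $L/\sqrt{N'}\le\alpha L$ to $|\zeta|$.

Thus (13) holds with an absolute $C_1$, and the conclusion of Proposition 4.1 holds for each block. Repeat the preceding argument on the tree of blocks, with $D_1$ in place of $D$. Neither that argument nor Proposition 2.3 needs equal degrees at different levels. Since $D/D_1$ is bounded, we again obtain an absolute constant. ∎

### B. Asymptotic Optimality

Fix $0<\varepsilon<1/10$. In this subsection, $o(1)$ and $O(\cdot)$ refer to $D\to\infty$. They are uniform in the degree, the height and the rules. Put
$$L^2=(16-24\varepsilon)\ln D,\qquad \Delta_*=\frac L{2D},\qquad x_*=\frac{\Delta_*^2}3=\Big(\frac43-2\varepsilon\Big)\frac{\ln D}{D^2}.$$
We apply Section II-B with
$$p=2,\qquad j=\Big\lceil\frac{12\ln D}{\ln N}\Big\rceil,\qquad \ell=(1-\varepsilon)\Big(1-\frac1N\Big)x_*,\qquad \rho=N(1-\ell).$$
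Note that $j\ell=O(D^{-2}\ln^2D)$.

Suppose that a critical node $v$ exists. Let $W$ be its cut at distance $j$, and write $A=A_W$ and $b=b_W$. Let $\nu$ have density $A^2/\|A\|_2^2$, and put $y=1-I_v/A$. By (7) and $AI_v\ge I_v^2$,
$$\|A\|_2\ge D^{12},\qquad \|b\|_2\le21D^{-6}\|A\|_2,\qquad \int y\,d\nu\le1-\frac{\|I_v\|_2^2}{\|A\|_2^2}\le2j\ell. \tag{16}$$

The score of $W$ is very nearly Gaussian, but $y$ includes the loss of $j$ levels. To keep the sharp constant, we use a second cut that is deep in only a small part of the tree.

Let $G$ consist of the first $\lceil N^j/\ln^2D\rceil$ nodes of $W$, from left to right, and put $\omega=|G|/N^j$. Let $V$ consist of $G$ together with the maximal descendants of $v$, at distance at most $j$, whose subtrees contain no node of $G$. Then $V$ is a cut of $v$, and $W$ refines it. Put $x=(A_V-I_v)/A\ge0$.

**Proposition 4.3.** We have $\displaystyle\int x(1-y)\,d\nu\le(1-\varepsilon+o(1))\,x_*$.

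*Proof.* Let $d_w$ be the distance from $v$ to $w$. Then $\sum_{w\in V}N^{-d_w}=1$. Moreover, $\sum_{w\in V}d_wN^{-d_w}$ equals the sum of $N^{-d_z}$ over the nodes $z$ in the subtree of $v$ that lie strictly above $V$.

At each distance, those $z$ whose descendants in $W$ all belong to $G$ contribute at most $\omega$. There is at most one other such $z$ at that distance, because $G$ is an initial segment. Hence
$$\sum_{w\in V}d_wN^{-d_w}\le\omega j+\sum_{i\ge0}N^{-i}=\frac N{N-1}+o(1).$$
Since $v$ is critical and $j\ell=o(1)$,
$$\|A_V\|_2\le a\sum_{w\in V}N^{-d_w}(1-\ell)^{-d_w}\le a\big(1+(1-\varepsilon+o(1))x_*\big).$$
Finally, $2\int(A_V-I_v)I_v\le\|A_V\|_2^2-\|I_v\|_2^2\le\|A_V\|_2^2-a^2$. Divide by $2\|A\|_2^2\ge2a^2$. ∎

We now bound the same integral from below. Write $f_u=f_{v,u}$ and $t_u=f_u'/(f_u\sqrt A)$. Call a symbol $u$ *heavy* at $\theta$ if $f_u(\theta)\ge D^{-1-\varepsilon}$. Define
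$$\Psi(\theta)=\sum_{u\text{ heavy at }\theta}\varphi(t_u(\theta)).$$
This measures how densely the symbols in use cover the range of the score.

**Proposition 4.4.** On a set of $\nu$-measure $1-o(1)$, we have $y\le1/D$ and
$$x\ge(1-o(1))\Delta_*^2-\tfrac43\Delta_*^3\,\Psi. \tag{17}$$

*Proof.* The functions $N^jI_w$, $w\in W$, have average $A$ and norms at most $(1-\ell)^{-j}\|A\|_2$. So the average of $\|N^jI_w-A\|_2^2$ over $W$ is $O(j\ell)\|A\|_2^2$. Restricting to $G$ and using convexity gives
$$\int\Big(\frac{A_G}{\omega A}-1\Big)^2d\nu=O(j\ell/\omega)=o(1).$$
By this estimate, (16) and Markov's inequality, the conditions
$$y\le1/D,\qquad b\le D^{-5}A,\qquad A_G\ge\omega A/2$$
hold on a set of $\nu$-measure $1-o(1)$. Fix $\theta$ in this set.

Put $T=S_V/\sqrt A$, $T'=(S_V-S_G)/\sqrt A$ and $T''=(S_W-S_G)/\sqrt A$. The pair $(T',T'')$ is independent of $S_G$. Applying (4) at each node of $V\setminus W$ gives
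$$\mathbb E(T'-T'')^2=(A-A_V)/A\le1/D.$$

Let $Z_G$ be an independent centered Gaussian variable with variance $A_G/A$. By (6), the distribution functions of $T$ and $T'+Z_G$ differ by $O(D^{-4})$. Applying (6) to both $G$ and $W$ shows the same for $T''+Z_G$ and $Z$. The density of $Z_G$ has Lipschitz constant at most $2/\omega$. So the densities of $T'+Z_G$ and $T''+Z_G$ differ by at most $2/(\omega\sqrt D)$. Combining these facts,
$$\Pr(|T-t|\le\Delta)\le2\Delta\varphi(t)+o(1/D)$$
uniformly in $t\in\mathbb R$ and $0\le\Delta\le\Delta_*$.

The symbols that are not heavy have total probability at most $D^{-\varepsilon}$. A union bound over the heavy symbols gives $\Pr(|T-t_{U_v}|\le\Delta)\le2\Delta\Psi+o(1)$. By (4),
$$x=\mathbb E(T-t_{U_v})^2\ge\int_0^{\Delta_*}2\Delta\,\big(1-o(1)-2\Delta\Psi\big)\,d\Delta,$$
which is (17). ∎

The remaining step uses the fact that one rule must serve all values of $\theta$. For most symbols, $f_u$ consists of Gaussian bumps that descend to about $D^{-3}$ before they rise again. The bumps must therefore be far apart.

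**Proposition 4.5.** There is a set $\Omega$ with $\nu(\Omega)=1-o(1)$ and
$$\int_\Omega\Psi\,d\nu\le(1+o(1))\frac DL=\frac{1+o(1)}{2\Delta_*}.$$

*Proof.* By (16), Proposition 2.2 applies with $\Lambda=\ln D$ and $\delta=D^{-5/2}$. Let $\Omega$ be the union of the windows $J$ for which $\int_Jy\,d\nu\le D^{-2+\varepsilon/2}\nu(J)$. By (16) and Markov's inequality, $\nu(\Omega)=1-o(1)$.

Fix one of these windows and rescale it as in (9). The density of $\nu$ is constant on $J$ up to a factor $1+o(1)$. It therefore suffices to prove that
$$\int_J\Psi\le(1+o(1))\,|J|D/L. \tag{18}$$

Let $\psi_u=\ln f_u$. By (3),
$$\psi_u''=\mathbb E_\theta\Big[\sum_{w\in W}(Q_w-S_w^2)\,\Big|\,U_v=u\Big]+\operatorname{Var}_\theta(S_W\mid U_v=u).$$
The sum has mean $-A$ and variance at most $2b^2$. The conditional variance has mean $A-I_v$. By (9) and the choice of $J$, for large $D$,
$$\sum_u\int_Jf_u\,|\psi_u''+1|\le\int_J\big(\sqrt2\,b+|A-1|+A-I_v\big)\le D^{-2+2\varepsilon/3}.$$
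Hence all but $D^{1-\varepsilon/3}$ symbols satisfy
$$\int_Jf_u\,|\psi_u''+1|\le D^{-3+\varepsilon}. \tag{19}$$
The exceptional symbols contribute at most $|J|D^{1-\varepsilon/3}=o(|J|D/L)$ to (18).

Fix a symbol satisfying (19), and let $O$ be the part of $J$ where $f_u>D^{-3+2\varepsilon}$. Then
$$\int_O|\psi_u''+1|\le D^{-\varepsilon}.$$
Consider a component $H$ of $O$ that contains a point where $u$ is heavy and contains no endpoint of $J$. The function $\psi_u$ attains its maximum over $H$ at an interior point $\tau_0$. So $|\psi_u'(\tau)+\tau-\tau_0|\le D^{-\varepsilon}$ on $H$.

From $\tau_0$ to either end of $H$, the function $\psi_u$ falls by at least $(2-3\varepsilon)\ln D=L^2/8$. The distance $d$ to that end therefore satisfies $d^2/2+dD^{-\varepsilon}\ge L^2/8$, so $d\ge L/2-D^{-\varepsilon}$. Thus $|H|\ge L-1$ for large $D$. Allowing for the two ends of $J$, the number of components containing a heavy point is at most
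$$\frac{|J|}{L-1}+2=(1+o(1))\frac{|J|}L,$$
where we used $|J|/L\ge\Lambda/L\to\infty$.

Since $A\le1$ on $J$, we have $\varphi(t_u)\le\varphi(\psi_u')$. On any component $H$ of $O$,
$$\int_H\varphi(\psi_u')=-\int_H\varphi(\psi_u')\psi_u''+\int_H\varphi(\psi_u')(\psi_u''+1)\le1+D^{-\varepsilon}.$$
Indeed, the first term on the right is a difference of two values of the Gaussian distribution function. So each symbol satisfying (19) contributes at most $(1+o(1))|J|/L$ to $\int_J\Psi$. Summing over the symbols proves (18). ∎

Now integrate (17) over the intersection of the sets in Propositions 4.4 and 4.5. We obtain
$$\int x(1-y)\,d\nu\ge\Big(1-\frac23-o(1)\Big)\Delta_*^2=(1-o(1))\,x_*.$$
For large $D$, this contradicts Proposition 4.3. Hence there is no critical node, and (8) gives
$$\ln(nR)\ge K\ell-O(j\ell)+\ln c_K.$$
Together with Proposition 4.2, and after renaming $\varepsilon$, this proves our second main result.

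**Theorem 4.6.** *There is an absolute constant $C_0$, and for every $\varepsilon>0$ a constant $C_\varepsilon$, such that for all $N\ge2$, $D,K\ge C_\varepsilon$ and $m\ge C_\varepsilon\ln^2n$,*
$$\Big(\frac43\Big(1-\frac1N\Big)-\varepsilon\Big)\frac{K\ln D}{D^2}-\varepsilon\ \le\ \ln(nR)\ \le\ c\,\frac{K\ln D}{D^2}+\varepsilon .$$
*Here $c=C_0$ for every $N$, and $c=\frac43+\varepsilon$ for $N\ge C_\varepsilon$. The lower bound holds for every $m$.*

*Remark:* The theorem has four consequences. In the first three, $K\to\infty$ and $m/\ln^2n\to\infty$. Bounded alphabets are covered because $R$ is nonincreasing in $D$.

- If $N\to\infty$ and $K\ln D/D^2\to\tau\in[0,\infty]$, then $nR\to e^{4\tau/3}$. This gives the exact limiting efficiency of perfect trees with $N\gg\ln^2n$.
- For any degrees $N\ge2$, the network attains the centralized MSE, in the sense that $nR\to1$, if and only if
$$\log_2D-\tfrac12\log_2K-\tfrac12\log_2\ln K\to+\infty .$$
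It attains $R=O(1/n)$ if and only if this difference is bounded below.
- For fixed $N$ and $D$, the product $nR$ grows at least exponentially in $K$. If $m$ is polylogarithmic in $n$, then $R\ge n^{-1+c'}$ for some $c'>0$ and all large $n$.
- Comparing Theorems 3.5 and 4.6 for large $N$ and $K$ shows that $1-\eta_D\sim\frac43D^{-2}\ln D$ as $D\to\infty$.

## V. Conclusion

We determined the cost of depth for estimating a Gaussian mean in a tree network without collaboration. At large degree, each level retains a fraction $\eta_D$ of the information, and $1-\eta_D$ is asymptotic to $\frac43D^{-2}\ln D$. Nested periodic quantizers attain these limits.

Three questions remain open. For fixed degree, we have only placed the constant in the exponent between $\frac43(1-1/N)$ and $C_0$. Our schemes need an FC of degree at least of order $\ln^2n$, whereas counting messages forces only order $\ln n/\ln D$ for polynomially small error. Finally, we have not treated noisy links or observations at intermediate nodes, both of which are considered in [1].
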